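# ON THE HAUSDORFF ACCURACY OF GLOBAL EXCESS MASS ESTIMATORS

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ is drawn from a planar density $f$. The level set $\{f\ge\lambda\}$ is star-shaped, its boundary lies in a Hölder ball of smoothness $\gamma>1$, and $f$ leaves the level $\lambda$ like the power $\alpha>0$ of the distance to this boundary. The maximizer of the empirical excess mass over the same ball is known to attain the optimal rate $\psi_n=n^{-\gamma/((2\alpha+1)\gamma+1)}$ in measure. We show that, for noninteger $\gamma$, its worst-case Hausdorff error is $\psi_n^{(\alpha+1)\gamma/((\alpha+1)\gamma+1)+o(1)}$. This misses the optimal rate by a power of $n$. If the estimator uses a ball whose radius is larger by a fixed factor $1+\kappa$, $0<\kappa\le1$, it is optimal in both metrics for every $\gamma>1$. For noninteger $\gamma$ and $\kappa=\kappa_n\in[0,1]$, the optimal Hausdorff exponent is attained if and only if $\kappa_n=n^{-o(1)}$.

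*Key words and phrases.* Density level set, excess mass, Hausdorff metric, Hölder ball, suboptimal rate of convergence.

## 1. Problem statement

We observe independent points $X_1,\dots,X_n$ of $\mathbb R^2$ with a common unknown density $f$, and we wish to recover $G_f(\lambda)=\{f\ge\lambda\}$ for a given $\lambda>0$. The error is measured by the area $d_1$ of the symmetric difference or by the Hausdorff distance $d_\infty$. The method of Hartigan (1987) and Müller and Sawitzki (1991) is to maximize the empirical excess mass
$$M_n(G)=\frac1n\sum_{i=1}^n I\{X_i\in G\}-\lambda\operatorname{mes}(G)$$
over a class of sets containing $G_f(\lambda)$. We call such a maximizer a *global* estimator.

For star-shaped sets of smoothness $\gamma$ and densities of regularity $\alpha$ (see Section 2), Tsybakov (1997) proved that the optimal rates in $d_1$ and $d_\infty$ are $\psi_n=\delta_n^\gamma$ and $\bar\psi_n=\bar\delta_n^\gamma$, where
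$$\delta_n=n^{-1/((2\alpha+1)\gamma+1)},\qquad \bar\delta_n=(n/\log n)^{-1/((2\alpha+1)\gamma+1)}.$$
His estimators maximize the excess mass separately in narrow sectors, whose width depends on $\alpha$ and on the metric. He raised the question of whether global estimators are optimal too. For $d_1$ and $\gamma>1$ they are [Polonik (1995)]. The case of $d_\infty$ was left open.

A crude Hausdorff bound is easy to obtain. The global estimator controls an integral norm of the boundary error, and interpolation turns this into a uniform bound [cf. Nemirovskii, Polyak and Tsybakov (1985) for regression]. The bound loses a power of $n$, since it allows the error of the whole boundary to accumulate in a single spike. We prove that, for noninteger $\gamma>1$ and $\alpha>0$, *its exponent cannot be improved*. We also find how much the class must be enlarged to restore the optimal exponent.

The classical failures of global minimum contrast estimators come from a divergent entropy integral [Birgé and Massart (1993), Kur, Gao, Guntuboyina and Sen (2024); see Han (2021) for positive results on sets]. Here the integral converges, and the estimator is optimal in $d_1$. The closest work on uniform errors concerns Lipschitz least squares regression. Schmidt-Hieber and Zamolodtchikov (2024) proved sup-norm optimality in dimension one, when the true Lipschitz constant is smaller by a fixed amount than the one used by the estimator. The preprint arXiv:2612.09358 obtains, under such a margin, optimality in dimensions one and two and suboptimality in higher dimensions. The ideas of a margin and of comparison with a local perturbation, which we use for the upper bound, appear in these papers. Our main contribution is the lower bound.

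## 2. Sets, densities and estimators

Throughout, $\gamma>1$ and $\alpha>0$. Write $\gamma=k+\beta$, with an integer $k\ge1$ and $0<\beta\le1$, and put
$$p=\alpha+1,\qquad [v]=\sup_{x\ne y}|v(x)-v(y)|/|x-y|^\beta .$$

We use the classes of Tsybakov (1997). Let $\Sigma(\gamma,L)$ consist of the $2\pi$-periodic functions $g$ with $[g^{(k)}]\le L$. In polar coordinates, put $G_g=\{(r,\varphi):r\le g(\varphi)\}$, and let
$$\mathscr G(\gamma,L,h)=\{G_g:\ g\in\Sigma(\gamma,L),\ g\ge h\}.$$
A density $f$ belongs to $\mathscr F_{\gamma,\alpha}$ if it has the following properties.

C1. $f\le f_{\max}$.

C2. $G_f(\lambda)=G_{g_0}\in\mathscr G(\gamma,L,h)$.

C3. $b_1|r-g_0(\varphi)|^\alpha\le|f(r,\varphi)-\lambda|\le b_2|r-g_0(\varphi)|^\alpha$ wherever $|f-\lambda|\le\delta_0$.

The constants are positive and fixed, with $b_1<b_2$. To avoid a degenerate class we assume that $\delta_0$ is small, and in particular that
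$$2\delta_0<\min\{\lambda,\ f_{\max}-\lambda,\ (\pi h^2)^{-1}-\lambda\}.\tag{1}$$

For $0\le\kappa\le1$, let $\hat G_{n,\kappa}=G_{\hat g}$ be any measurable maximizer of $M_n$ over $\mathscr G(\gamma,(1+\kappa)L,h)$. The usual global estimator is $\hat G_{n,0}$.

REMARK 1. If $M_n(G_g)\ge M_n(G_{g_0})$, then $\operatorname{mes}(G_g)\le2/\lambda$. With the Hölder condition this gives $g\le r_*-1$, for a constant $r_*$ depending only on the class. A maximizer therefore exists, by compactness and upper semicontinuity.

We say that an estimator $\hat G$ *attains the rate* $a_n$ in the metric $d$ if
$$\limsup_{n\to\infty}\ \sup_{f\in\mathscr F_{\gamma,\alpha}}E_f\big(a_n^{-1}d(\hat G,G_f(\lambda))\big)^t<\infty\qquad\text{for all }t>0 .$$
This covers all loss functions of polynomial growth.

## 3. The Hausdorff rate of the global estimator

Denote $\psi_n^*=\psi_n^{p\gamma/(p\gamma+1)}$.

**THEOREM 1.** *Let $\alpha>0$, and let $\gamma>1$ be noninteger. The estimator $\hat G_{n,0}$ attains the rate $\psi_n^*$ in $d_\infty$. For every $\varepsilon>0$ there are densities $f_n\in\mathscr F_{\gamma,\alpha}$ such that*
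$$P_{f_n}\big\{d_\infty(\hat G_{n,0},G_{f_n}(\lambda))\ge n^{-\varepsilon}\psi_n^*\big\}\to1 .$$

Theorem 1 is the case $\kappa=0$ of Theorems 2 and 3 below.

REMARK 2. For $\alpha=1$ and $\gamma=3/2$, the optimal exponent is $3/11$, while that of the global estimator is $9/44$.

REMARK 3. The idea of the example is as follows. If $g_0^{(k)}$ satisfies the Hölder inequality with equality at a pair $x,y$, then every competitor $g_0+u$ has $u^{(k)}(x)\le u^{(k)}(y)$. We use such pairs to tie a long arc to a short one. To fit the noise on the long arc, the estimator must bend on the short one. It can lower the cost of this bend by making a narrow kink. The kink is tied to a still shorter arc, where it causes a stronger bend, and so on. Repeating this step concentrates the error more and more. Systems of such pairs are familiar from transportation with concave costs [McCann (1999)], though no result of that theory is needed.

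## 4. Maximization over an enlarged class

The first result holds for integer $\gamma$ as well. Negative powers of $\kappa=0$ are read as $\infty$.

**THEOREM 2.** *Let $\alpha>0$, $\gamma>1$ and $K>0$. There are constants $C,n_0$ such that, for $n\ge n_0$, $0\le\kappa\le1$ and $f\in\mathscr F_{\gamma,\alpha}$, with probability at least $1-n^{-K}$,*
$$d_1(\hat G_{n,\kappa},G_f(\lambda))\le C\psi_n,\qquad d_\infty(\hat G_{n,\kappa},G_f(\lambda))\le C\min\{\psi_n^*,\ \kappa^{-1/(p\beta)}\bar\psi_n\}.$$

**THEOREM 3.** *Let $\alpha>0$, let $\gamma>1$ be noninteger, and let $0\le\kappa_n\to0$. Put $\Lambda_n=\min\{\kappa_n^{-1/\beta},\delta_n^{-1}\}$. For every $\varepsilon>0$ there are densities $f_n\in\mathscr F_{\gamma,\alpha}$ such that*
$$P_{f_n}\big\{d_\infty(\hat G_{n,\kappa_n},G_{f_n}(\lambda))\ge\psi_n\Lambda_n^{\gamma/(p\gamma+1)-\varepsilon}\big\}\to1 .$$

Both theorems are proved in Section 6. Since $\psi_n\delta_n^{-\gamma/(p\gamma+1)}=\psi_n^*$, they give the exponent of Theorem 1 whenever $\kappa_n=O(\delta_n^\beta)$. The distances are bounded by Remark 1, so we also obtain the following.

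**COROLLARY.** *Let $\alpha>0$ and $\gamma>1$.*

(i) *For fixed $\kappa\in(0,1]$, the estimator $\hat G_{n,\kappa}$ attains both optimal rates, $\psi_n$ in $d_1$ and $\bar\psi_n$ in $d_\infty$.*

(ii) *For noninteger $\gamma$ and $\kappa_n\in[0,1]$, the estimator $\hat G_{n,\kappa_n}$ attains a rate $n^{o(1)}\bar\psi_n$ in $d_\infty$ if and only if $\kappa_n=n^{-o(1)}$.*

For necessity in (ii), apply Theorem 3 along a subsequence on which $\kappa_n\le n^{-c}$.

The estimator in (i) uses $\gamma$ and $L$, but not $\alpha$. Singh, Scott and Nowak (2009) obtained Hausdorff adaptation to $\alpha$, up to a slowly growing factor, for boundaries of Lipschitz type and more general shapes.

## 5. Extensions and limitations

E1. The loss begins long before the uniform norm. Let $\kappa=0$, let $\gamma$ be noninteger, and let $p\le r<\infty$. Then the worst-case order of the $L_r$ norm of $u=\hat g-g_0$ is
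$$\psi_n^{\,p(\gamma+1/r)/(p\gamma+1)+o(1)}.$$
The upper bound follows from (6) below, Theorem 1 and $\|u\|_r^r\le\|u\|_\infty^{r-p}\|u\|_p^p$. The lower bound follows from Theorem 1 and (7). Thus the global estimator keeps the exponent of $\psi_n$ exactly up to $r=\alpha+1$.

E2. The densities in our lower bounds depend on $n$, and the factor $n^{o(1)}$ in Theorem 1 is not determined. For intermediate $\kappa_n$, the powers of $\kappa_n$ in Theorems 2 and 3 differ. We prove no lower bound for integer $\gamma$, and we do not treat $\alpha=0$ or dimensions above two.

## 6. Proofs

We drop the index $n$ from $\delta_n,\psi_n,\bar\delta_n,\bar\psi_n,\kappa_n$, and take $n$ large. Positive constants $c,C$ depend only on the class and on $K$ of Theorem 2. On a circle, $|x-y|$ is the arc distance and $\|\cdot\|_r$ refers to the uniform probability measure. Put $\nu=(1-1/\gamma)/2$.

We start with three elementary facts. If $u$ is periodic, $[u^{(k)}]\le C$ and $\|u\|_\infty\le H^\gamma$, then Taylor's formula on intervals of length $H$ gives
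$$\|u^{(i)}\|_\infty\le CH^{\gamma-i},\qquad i\le k.\tag{2}$$
If also $\rho\ge H$ and $|\chi^{(i)}|\le C\rho^{-i}\chi_0$ for $1\le i\le k+1$, where $\chi_0$ is a positive function, then Leibniz's rule gives
$$(\chi u)^{(k)}=\chi u^{(k)}+E,\qquad |E|\le C\chi_0H^{1+\beta}/\rho,\qquad |E'|\le C\chi_0H^\beta/\rho.\tag{3}$$
Finally, $\hat g$ and $g_0$ lie between $h$ and $r_*$ and are uniformly Lipschitz, so
$$d_1(G_{\hat g},G_{g_0})\asymp\|\hat g-g_0\|_1,\qquad d_\infty(G_{\hat g},G_{g_0})\asymp\|\hat g-g_0\|_\infty.\tag{4}$$

Let $P$ be the law of $X_1$, let $P_n$ be the empirical measure, and put $\mathscr H=\{g\in\Sigma(\gamma,11L):0\le g\le r_*\}$. For an arc $I$ define
$$W_I(g)=(P_n-P)(G_g\cap\{\varphi\in I\}).$$
We omit $I$ when it is the whole circle.

**LEMMA 1.** *Let $I$ have length $\ell$, let $a,t>0$ and $x\ge1$, and put $y=((a+\ell^\gamma)/t)^{1/\gamma}+x$. With probability at least $1-e^{-x}$,*
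$$|W_I(g_1)-W_I(g_2)|\le C\big(\sqrt{t\ell y/n}+y/n\big)$$
*for all $g_1,g_2\in\mathscr H$ such that $|g_i-g_0|\le a$ on $I$ and $\int_I|g_1-g_2|\le t\ell$.*

PROOF. Consider a class of functions bounded by 1, with $L_2(P)$ norms below $\sigma$ and bracketing integral $\mathcal J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(s)}\,ds$. The expected supremum of $|P_n-P|$ over it is at most $C(\mathcal J/\sqrt n+\mathcal J^2/(\sigma^2n))$ [van der Vaart and Wellner (1996), Lemma 3.4.2]. With probability at least $1-e^{-x}$, the supremum is at most twice its expectation plus $C(\sigma\sqrt{x/n}+x/n)$ [Talagrand's inequality; see Bousquet (2002)].

Our functions $g_i$ have uniform $\epsilon$-entropy on $I$ at most $C((a+\ell^\gamma)/\epsilon)^{1/\gamma}$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. A band of radial width $\epsilon$ over $I$ has probability at most $C\epsilon\ell$. For the differences of indicators we can therefore take $\sigma^2=Ct\ell$. Since $\gamma>1$, we get $\mathcal J\le C\sigma\sqrt y$. □

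We have $1/(n\delta)=\psi^{2\alpha+1}$ and $\nu+1/\gamma<1$. Taking $x=1/\delta$ shows that for each $\tau\ge\psi^\alpha$, with probability at least $1-e^{-1/\delta}$,
$$|W(g_1)-W(g_2)|\le C\psi^p(\tau^{1/2}+\tau^\nu)\quad\text{if }g_1,g_2\in\mathscr H,\ \|g_1-g_2\|_1\le\tau\psi.\tag{5}$$

### Proof of Theorem 2

Put $u=\hat g-g_0$ and $\|u\|_\infty=H^\gamma$. By C3, $|f-\lambda|\ge c|r-g_0(\varphi)|^\alpha$ for all $r\le r_*$. Hence $M_n(G_{\hat g})\ge M_n(G_{g_0})$ implies $c\|u\|_p^p\le W(\hat g)-W(g_0)$. Apply (5) to the $O(\log n)$ relevant values $\tau=1,2,4,\dots$. Outside an event of probability $O(e^{-1/\delta}\log n)$, we obtain
$$\|u\|_p\le C\psi.\tag{6}$$
By (2), $|u|\ge H^\gamma/2$ on an arc of length $cH$. Thus
$$\|u\|_r^r\ge c\,2^{-r}H^{r\gamma+1},\qquad r\ge1.\tag{7}$$
Together with (4) and (6), this proves the bounds $C\psi$ and $C\psi_n^*$.

It remains to treat $\kappa>0$ and $H\ge\bar\delta$. Put $\rho=C_1H\kappa^{-1/\beta}$, with a large constant $C_1\ge2$. It suffices to prove
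$$H^{p\gamma+1}\le C\rho\bar\psi^p.\tag{8}$$
For $\rho\ge1$ this follows from (6) and (7). For $\rho<1$, let $x_0$ maximize $\rho^{-1}\int_{|x-x_0|\le\rho}|u|^p$, and denote the maximum by $\bar u^{\,p}$. Since $cH^{p\gamma+1}\le\rho\bar u^{\,p}$, we need only show that $\bar u\le C\bar\psi$.

Periodize a small multiple of $1/\cosh((x-x_0)/\rho)$. This gives a function $\chi$ with
$$0<\chi\le\tfrac12,\qquad \chi(x)\asymp e^{-|x-x_0|/\rho},\qquad |\chi^{(i)}|\le C\rho^{-i}\chi\quad(i\le k+1).$$
Let $\tilde g=(1-\chi)\hat g+\chi g_0$. If $\chi(x)\ge\chi(y)$, then (2) and (3) yield
$$|\tilde g^{(k)}(x)-\tilde g^{(k)}(y)|\le L(1+\kappa-\kappa\chi(x))|x-y|^\beta+C\chi(x)H^\beta\min\{1,|x-y|/\rho\}.$$
The last term is at most $L\kappa\chi(x)|x-y|^\beta$ when $C_1$ is large. Thus $\tilde g+n^{-2}$ is a competitor of $\hat g$.

Divide the circle into equal blocks of length between $\bar\delta$ and $2\bar\delta$. Apply Lemma 1 with $x=C\log n$ to every block and to dyadic values of $a$ and $\tau=t/a$. Since $(\log n)/n=\bar\delta\bar\psi^{2\alpha+1}$, with probability at least $1-n^{-K}/2$,
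$$|W_I(g_1)-W_I(g_2)|\le C\bar\delta\bar\psi^\alpha a\tau^\nu\tag{9}$$
simultaneously for all blocks $I$, all $\bar\psi\le a\le2r_*$ and $\bar\psi^\alpha\le\tau\le1$, and all $g_i\in\mathscr H$ with $|g_i-g_0|\le a$ and $|g_1-g_2|\le\tau a$ on $I$.

Call a block *near* if it comes within $3\rho\log n$ of $x_0$. On the other blocks, $\hat g\le\tilde g+n^{-2}\le\hat g+2n^{-2}$. Enlarging a set loses no sample points. By maximality of $\hat g$, replacing $\hat g$ by $\tilde g$ on the near blocks therefore increases $M_n$ by at most $Cn^{-2}$.

This replacement increases the true excess mass by at least $c\int_{\rm near}\chi|u|^p\ge c\rho\bar u^{\,p}$. With $a_I=\bar\psi+\max_I|u|$, inequality (9) gives
$$c\rho\bar u^{\,p}\le C\bar\psi^\alpha\sum_{I\ \rm near}\bar\delta a_I\big(\max_I\chi+\bar\psi^\alpha\big)^\nu+Cn^{-2}.$$
On a block, $u$ is within $C\bar\psi$ of a polynomial of degree $k$, so $\bar\delta a_I\le C(\bar\delta\bar\psi+\int_I|u|)$. Over the blocks meeting any arc of length $\rho$, these numbers sum to at most $C\rho(\bar\psi+\bar u)$. Summing over such arcs, we find
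$$\bar u^{\,p}\le C\bar\psi^\alpha(\bar\psi+\bar u)(1+\bar\psi^{\alpha\nu}\log n)+C\bar\psi^p.$$
As $p=\alpha+1>1$, this implies $\bar u\le C\bar\psi$ and proves (8). □

### Proof of Theorem 3

Now $0<\beta<1$. Put $\Lambda=\Lambda_n/\log\Lambda_n$, so that
$$\Lambda\to\infty,\qquad\delta\Lambda\to0,\qquad\kappa\Lambda^\beta\to0.$$
Fix an integer $m\ge2$. Constants $\theta_1,\dots,\theta_m\in(0,1]$ will be chosen later, in this order. The constants $c,C$ do not depend on them. The terms $o(\cdot)$ and $O(\cdot)$ may depend on them, but they always stand for deterministic uniform bounds.

Let $\Gamma=4/(\beta(1-\beta))$, and define $R\to\infty$ by
$$\Lambda^\beta=R^{(m-1)(p\gamma+1)+\Gamma(kp+1)}.$$
For $1\le j\le m$ put
$$s_j=R^{j-1},\quad w_j=(\theta_j\Lambda s_j^{-p})^{1/(kp+1)},\quad Y_j=w_j^\beta/s_j,\quad D_j=w_jY_j,\quad\sigma_j=D_j^{\beta-1},$$
and let $H=s_m^{1/\beta}$. We shall prove that, with probability tending to one,
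$$\|\hat g-g_0\|_\infty\ge c'\psi H^\gamma\tag{10}$$
for some $c'>0$ independent of $n$. Since $\log H/\log\Lambda\to1/(p\gamma+1)$ as $m\to\infty$, the theorem follows from (10) and (4).

We have $w_{j+1}=o(w_j)$ and $D_{j+1}=o(D_j)$. Also $D_1\le w_1^2=o(\Lambda)$, because $kp+1>2$. The choice of $R$ gives $R^\Gamma=O(Y_j)$ for all $j$. Consequently,
$$Rw_j=o(D_j),\qquad D_j^{\beta-2}(Rw_j)^2=s_jR^2Y_j^{\beta-1}=o(s_j/R),\tag{11}$$
$$R^3s_j/w_j=\sigma_jR^3Y_j^{-\beta}=o(\sigma_j),\qquad H^\beta=o(w_1^\beta/R),\qquad R=o(\Lambda^{1-\beta}).\tag{12}$$

**Construction of the boundary.** We work in the variable $x=\varphi/\delta$, on a circle of length $2\pi/\delta$. Divide it into equal *cells* of length $(6+o(1))\Lambda$. We define a continuous function $\Phi$, the same in each cell, using coordinates centered at the middle of the cell.

Put $z_1=0$, $z_{j+1}=z_j+D_j$, $z_j'=z_j+w_j/R$ and $e_j=(-1)^{j-1}$. The *pieces* of a cell are, from left to right, $J,N_1,A_1,N_2,\dots,A_{m-1},N_m$, where
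$$J=[-2\Lambda,-\Lambda],\qquad N_j=[z_j-2w_j,z_j+2w_j],\qquad A_j=z_j'+D_j/2+[0,Rw_j].$$
The interval $N_j$ is split into five parts by
$$I_j=[z_j-w_j,z_j],\qquad O_j=[z_j,z_j'],\qquad B_j=[z_j',z_j+w_j].$$

Set $\Phi(z_1)=0$ and $\Phi(z_{j+1})=\Phi(z_j)+e_j(D_j^\beta-s_j/R)$. On $N_j$ the function $e_j\Phi$ has the following slopes.

| left of $I_j$ | $I_j$ $(j\ge2)$ | $O_j$ | $B_j$ | right of $B_j$ |
|---|---|---|---|---|
| $-w_j^{\beta-1}/R$ | $-\beta\sigma_{j-1}$ | $\beta\sigma_j$ | $2^{1-\beta}\beta\sigma_j$ | $w_j^{\beta-1}/R$ |

Note that $\sigma_{j-1}=o(\sigma_j)$ and $\sigma_j=o(w_j^{\beta-1}/R)$. On $A_j$ put
$$\Phi(z_j'+D_j/2+t)=\Phi(z_j')+e_j\big((D_j/2)^\beta-s_j/R+2^{1-\beta}\beta\sigma_jt\big).$$
The map $Tx=-w_1(x+2\Lambda)/\Lambda$ takes $J$ onto $I_1$. On these two intervals define $\Phi$ by
$$\Phi'(Tx)=-\beta(Tx-x)^{\beta-1},\qquad\Phi(x)=\Phi(Tx)+(Tx-x)^\beta,\qquad x\in J.$$
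Differentiation gives $\Phi'(x)=-\beta(Tx-x)^{\beta-1}$ on $J$. Between consecutive pieces, $\Phi$ is affine.

Denote
$$S_j(x,y)=|x-y|^\beta-e_j(\Phi(x)-\Phi(y)),\qquad S=S_1.$$
Let $J'$ and $J''$ be the intervals concentric with $J$ of lengths $\Lambda/2$ and $\Lambda/4$.

**LEMMA 2.** *The following hold for large $n$.*

(i) *Within a cell, for $j<m$ and $y\in N_j$,*
$$S_j(x,y)\ge c\sigma_j\operatorname{dist}(y,O_j)+c\sigma_{j+1}\operatorname{dist}(x,I_{j+1}),\qquad x\in N_{j+1},$$
$$S_j(x,y)\ge c\sigma_j\operatorname{dist}(y,B_j),\qquad x\in A_j.$$
*Moreover, $S_j\le s_j/R$ on $I_{j+1}\times O_j$ and on $A_j\times B_j$.*

(ii) *Within a cell, for $x\in J$ and $y\in N_1$,*
$$S(x,Tx)=0,\qquad S(x,y)\ge c\sigma_1\operatorname{dist}(y,I_1),\qquad|\partial_xS(x,y)|\le Cw_1\Lambda^{\beta-2}.$$

(iii) *Let $V$ be continuous, vanish outside the intervals $N_j$, and have Lipschitz constant $o(\sigma_j)$ on each $N_j$. Suppose that in every cell, for $j<m$,*
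$$V\ge0\text{ on }I_1,\qquad e_jV\ge0\text{ on }B_j,\qquad\max_{I_{j+1}}e_jV\le\min_{O_j}e_jV.$$
*Then $[\Phi+V]\le1$. In particular, $[\Phi]\le1$.*

(iv) *For $x,y$ in the same interval $J$, $S(x,y)\ge(1-\beta-o(1))|x-y|^\beta$. For $x\in J'$ and any $y$ outside this $J$, we have $S(y,x)\ge cw_1^\beta/R$. The same bound holds for $S(x,y)$, unless $y$ lies in the interval $N_1$ of the same cell.*

PROOF. (i) Expand $|x-y|^\beta$ around $D_j$ if $x\in N_{j+1}$, and around $D_j/2$ if $x\in A_j$. The remainder is nonpositive, and it is $o(s_j/R)$ by (11). Apart from the remainder, in the first case $S_j$ equals
$$\frac{s_j}R+\big\{e_j(\Phi(y)-\Phi(z_j))-\beta\sigma_j(y-z_j)\big\}+\big\{e_{j+1}(\Phi(x)-\Phi(z_{j+1}))+\beta\sigma_j(x-z_{j+1})\big\}.$$
In the second case it equals
$$\frac{s_j}R+\big\{e_j(\Phi(y)-\Phi(z_j'))-2^{1-\beta}\beta\sigma_j(y-z_j')\big\}.$$
By the table, the three expressions in braces vanish on $O_j$, $I_{j+1}$ and $B_j$, respectively. They grow away from these intervals at the stated rates, since $2^{1-\beta}>1$.

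(ii) We have $\partial_xS=\beta\{(Tx-x)^{\beta-1}-(y-x)^{\beta-1}\}$, which gives the last bound. If $y=Tx_0$, this derivative has the sign of $x-x_0$, and $S(x_0,y)=0$. So $S\ge0$ on $J\times I_1$. Outside $I_1$, use $\partial_yS=\Phi'(y)+O(\Lambda^{\beta-1})$ and $\Lambda^{\beta-1}=o(\sigma_1)$. This also gives $S\ge cw_1^\beta/R$ when $y$ is an endpoint of $N_1$.

(iii) Put $\Psi=\Phi+V$. We first bound its Hölder quotient when both points lie in pieces.

Inside one $N_j$ or $A_j$ the quotient is $o(1)$, and inside $J$ it is at most $\beta+o(1)$. Pieces of different cells are at least $(4+o(1))\Lambda$ apart, and $\Psi$ has oscillation $(2^\beta+o(1))\Lambda^\beta$. For such pairs the quotient is at most $2^{-\beta}+o(1)$.

Within a cell, the vector
$$\big((x-z_j)/D_j,\ e_j(\Psi(x)-\Psi(z_j))/D_j^\beta\big)\tag{13}$$
tends to $(0,0)$ on $N_j$, to $(1/2,2^{-\beta})$ on $A_j$, and to $(1,1)$ on all later pieces. Hence the quotient between $A_j$ and a later piece tends to $2^\beta-1<1$.

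There remain the pairs whose left point is in $N_j$, $0\le j<m$, where $N_0=J$ and $e_0=-1$. The increment of $\Psi$ from left to right then has sign $e_j$. If the right point is in $A_j$ ($j\ge1$) or $N_{j+1}$, the required inequality follows from (i), (ii) and the conditions on $V$. If it is a point $x$ of a later piece, then $x>z_{j+1}$, and $e_j\Psi(x)<e_j\Psi(z_{j+1})$ by (13) with index $j+1$. The inequality thus follows from the one for $z_{j+1}$.

Finally, $x\mapsto|x-y|^\beta\pm(\Psi(x)-\Psi(y))$ is concave on any open arc that avoids $y$ and on which $\Psi$ is affine. Applying this in each variable extends the inequality to all pairs.

(iv) The first claim was just shown. For $x\in J'$, the estimates above give both lower bounds when $y$ is an endpoint of $J$ or $N_1$, or lies in any other piece. For the later pieces of the same cell, use $\Phi(y)-\Phi(z_1)\ge cD_1^\beta$. Concavity in $y$ extends the bounds to the arcs between pieces. For $y\in N_1$, we have $S(y,x)\ge|x-y|^\beta$. □

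**Construction of the density.** By (1), there is $r_0>h$ with $(\lambda+2\delta_0)\pi r_0^2<1$. Let $g_0$ be the periodic function with mean $r_0$ such that
$$g_0^{(k)}(\varphi)=L\delta^\beta\big(\Phi(\varphi/\delta)-\text{mean of }\Phi\big).$$
Then $g_0\in\Sigma(\gamma,L)$, and $g_0\to r_0$ uniformly because $\delta\Lambda\to0$. Put
$$f_n(r,\varphi)=\Big(\lambda+\operatorname{sign}(g_0(\varphi)-r)\min\{b_1|r-g_0(\varphi)|^\alpha,2\delta_0\}\Big)I\{r\le r_1\},$$
with $r_1$ chosen to give total mass one. Then $r_1-r_0$ is bounded below by a positive constant, and $f_n\in\mathscr F_{\gamma,\alpha}$.

From now on a function $u$ on the rescaled circle represents $g=g_0+L\psi u(\cdot/\delta)$. All functions used below belong to
$$\mathscr U=\{u:[u^{(k)}]\le10,\ \|u\|_\infty\le\Lambda^\gamma\}.$$
For these, $g\to r_0$ uniformly. Hence $G_g$ is a competitor exactly when $v=u^{(k)}$ satisfies
$$v(x)-v(y)\le S(x,y)+\kappa|x-y|^\beta\quad\text{for all }x,y.\tag{14}$$
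We then call $u$ *feasible*. Within a cell, the last term of (14) is $o(1)$.

Write
$$M_n(G_g)-M_n(G_{g_0})=\psi^p\big(Z(u)-\mathcal D(u)\big),\qquad Z(u)=\psi^{-p}(W(g)-W(g_0)).$$
Both $Z$ and $\mathcal D$ are additive over disjoint arcs. Moving $u$ pointwise toward zero does not increase $\mathcal D$. Uniformly on $\mathscr U$,
$$\mathcal D(u)=\big(2\pi b_1r_0L^p/p+o(1)\big)\|u\|_p^p.\tag{15}$$
We shall often use the following inequality, valid in any $L_p$ space:
$$\big|\|u+q\|_p^p-\|u\|_p^p\big|\le p(\|u\|_p+\|q\|_p)^{p-1}\|q\|_p.\tag{16}$$
By (6), there is a constant $K_0$, depending only on the class, such that the estimator has $\|u\|_p\le K_0$ with probability tending to one. Fix a smooth function $\omega$ supported in $(0,1)$, with $0\le\omega\le2$ and $\int\omega=1$.

**LEMMA 3.** *Let $t_n\to0$, and fix $0<\eta<1$. The following hold with probability tending to one.*

(i) *$Z(u_1)-Z(u_2)=o(1)$ uniformly over $u_1,u_2\in\mathscr U$ with $\|u_1-u_2\|_1\le t_n$.*

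(ii) *$|Z(u)|\le C\eta^c$ for all $u\in\mathscr U$ with $\|u\|_1\le K_0$ and $\|u^{(k)}\|_1\le\eta$.*

(iii) *In at least three quarters of the cells there is a smooth $\xi\in\mathscr U$, supported in $J''$, with*
$$|\xi|\le1,\qquad|\xi^{(k)}|\le\tfrac12,\qquad[\xi^{(k)}]\le\tfrac{1-\beta}2,\qquad Z(\xi)-\mathcal D(\xi)\ge c\delta\Lambda.$$

PROOF. Part (i) follows from (5).

(ii) In the original scale, these functions lie in a ball of radius $C\eta\delta^\beta$ of the Sobolev space $W_1^k$. The unit ball of that space has $\epsilon$-entropy in $L_1$ at most $C\epsilon^{-1/k}$ [Birman and Solomyak (1967)]. So our class contains a $\sqrt\eta$-net for $\|\cdot\|_1$ of log-cardinality at most $C\eta^{1/(2k)}/\delta$. For each net point, $P(G_g\Delta G_{g_0})\le C\psi$. Bernstein's inequality bounds $|Z|$ on the net by $C\eta^{1/(4k)}+O(\psi^\alpha)$. By (5), passing to the whole class adds at most $C\eta^{\nu/2}$.

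(iii) Place $\lfloor\Lambda/8\rfloor$ translates $\xi_i$ of $a\omega$ in $J''$, with disjoint supports. For a small constant $a$, every subsum satisfies the first three bounds. Each $n\psi^pZ(\xi_i)$ is a centered binomial variable with variance of order $an\psi\delta\to\infty$. Hence
$$E\,Z(\xi_i)_+\ge c\sqrt a\,\delta,\qquad E\,Z(\xi_i)^2\le Ca\delta^2,\qquad\mathcal D(\xi_i)\le Ca^p\delta.$$
Increasing functions of distinct multinomial counts are nonpositively correlated. By Chebyshev's inequality, $\sum_iZ(\xi_i)_+\ge c\sqrt a\,\delta\Lambda$ with probability $1-O(1/\Lambda)$. Take for $\xi$ the sum of those $\xi_i$ with $Z(\xi_i)>0$, and fix $a$ small enough. Markov's inequality, applied to the fraction of cells where this fails, completes the proof. □

The next lemma shows that the cost of a bend can be lowered by a kink. Put $\Theta(x)=x_+^{k-1}/(k-1)!$, read as $I\{x>0\}$ when $k=1$.

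**LEMMA 4.** *For any $a,b>0$ there is $\eta>0$ with the following property. Suppose that $U\in C^k[-1,1]$ satisfies*
$$\int|U|^p\le b,\qquad\int|U|\ge a,\qquad\int(U^{(k)})_-\le\eta.$$
*Then there are $t\in[0,1]$ and a polynomial $\Pi$ of degree less than $k$, with coefficients in $[-1,1]$, such that*
$$\int|U+\Pi-t\Theta|^p\le\int|U|^p-\eta.$$

PROOF. Otherwise take counterexamples $U_i$ with $\eta=1/i$. Integration against nonnegative test functions shows that $U_i^{(k)}$ is bounded in $L_1$ on compact subintervals of $(-1,1)$. A subsequence of $U_i$ thus converges almost everywhere, and in $L_1$ because $p>1$. Its limit $U\in L_p$ is nonzero, and $U^{(k)}\ge0$ as a distribution.

For bounded $Q$, the functions $|U_i+Q|^p-|U_i|^p$ are uniformly integrable. Hence no allowed $\Pi-t\Theta$ decreases $\int|U|^p$. Put $F=|U|^{p-1}\operatorname{sign}U$. Differentiation gives
$$\int F\Pi=0\quad(\deg\Pi<k),\qquad\int F\Theta\le0.\tag{17}$$
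If $k=1$, then $F$ is nondecreasing and nonzero with mean zero. So $\int F\Theta>0$, a contradiction.

Let $k\ge2$. Then $U$ is continuous on $(-1,1)$, and its divided differences of order $k$ are nonnegative. Whenever $x_1<\dots<x_k$ are zeros of $U$,
$$U(x)\prod_l(x-x_l)\ge0\quad\text{for all }x.\tag{18}$$
The orthogonality in (17) forces at least $k$ sign changes, so such zeros exist. Also, $U$ cannot vanish identically on $(0,1)$ or on $(-1,0)$. If it did, (18) with zeros in that interval would give $U$ a constant sign, contrary to $\int F=0$.

Subtracting from $\Theta$ its interpolating polynomial at the $x_l$, we get
$$\int F\Theta=\int F(x)\prod_l(x-x_l)\;\Theta[x_1,\dots,x_k,x]\,dx.$$
The divided difference here is a positive multiple of the value at 0 of the B-spline with knots $x_1,\dots,x_k,x$. It is nonnegative, and it is positive if 0 lies strictly between the extreme knots [de Boor (1978)]. Since $x_1<0$ or $x_k>0$, it is positive almost everywhere on $(0,1)$ or on $(-1,0)$. By (18), $\int F\Theta>0$, contradicting (17). □

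**The first step.** Let $u$ now represent the estimator, and put $v=u^{(k)}$. We work on the event that $\|u\|_p\le K_0$ and that Lemma 3 holds for the finitely many choices of $\eta$ and $t_n$ needed below. We may assume $\|u\|_\infty\le H^\gamma$, since otherwise (10) holds. Then (2) and (3) apply, the latter with $\rho=\Lambda$ and $\chi_0=1$.

By Markov's inequality, for any $b>0$,
$$\int_{\rm cell}|u|^p\le b\Lambda\tag{19}$$
in all but a fraction $7K_0^p/b$ of the cells. In a cell satisfying (19), every interval of length $Rw_j$ contains a point $x$ with
$$|v(x)|\le C(Rw_j)^{-k-1/p}(b\Lambda)^{1/p}=o(s_j).\tag{20}$$
To see this, integrate $v$ by parts against a rescaled copy of $\omega$.

In each cell define
$$U_j(t)=\frac{e_j\,u(z_j+w_jt)}{s_jw_j^k},\qquad\text{so that}\qquad\int_{N_j}|u|^p=\theta_j\Lambda\int_{-2}^2|U_j|^p .$$
We shall prove the following by induction, with constants $c_j>0$.

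$(\mathrm A_j)$ *In at least a fraction $c_j$ of the cells, $e_jv\ge-o(s_j)$ on $I_j$ and $\int_{-1}^0|U_j|\ge c_j$.*

At least half of the cells satisfy both Lemma 3(iii) and (19) with $b=28K_0^p$. Call them *good*. In a good cell, each $x\in J$ is within $Rw_1$ of a point $x'\in J$ with $v(x')=o(1)$. Apply (14) to $(x',y)$ and use Lemma 2(ii). Since $Rw_1^2\Lambda^{\beta-2}=o(1)$, we get
$$-v(y)\le S(x,y)+o(1),\qquad x\in J,\ y\in N_1.\tag{21}$$
In particular, $v\ge-o(1)$ on $I_1$.

Suppose that the good cells with $\int_{-1}^0|U_1|\le\eta$ form at least a quarter of all cells, and call them *selected*. We show that this is impossible for small $\eta$ and $\theta_1$. That will prove $(\mathrm A_1)$ with $c_1=\min\{\eta,1/4\}$.

In each selected cell take smooth cutoffs $\chi,\bar\chi$ with values in $[0,1]$, obtained by dilating fixed functions by $\Lambda$. Let $\chi=1$ on $J''$, with support inside $J'$. Let $\bar\chi=1$ on $J'$, with support inside $J$. Fix a smooth $Q_0$ supported in $(-2,2)$ with $Q_0^{(k)}=1$ on $[-1,1]$, and put $q(x)=w_1^kQ_0(x/w_1)$. Take $\xi$ from Lemma 3(iii). In the other cells set $\chi=\bar\chi=q=\xi=0$. With $\tau=1/R$, define
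$$\tilde u=(1-\tau)(1-\chi)u+\xi+q,\qquad\tilde v=\tilde u^{(k)}.$$
We verify (14) for $\tilde v$ in four cases.

(a) Neither point lies in a selected $J'$. By Lemma 2(iii) and (12), $Rq^{(k)}$ satisfies (14). At both points, $\tilde v=(1-\tau)v+\tau Rq^{(k)}$, so it does too.

(b) Both points lie in the same selected $J$. Let $\chi^*=\max\{\chi(x),\chi(y)\}$. By (2), (3) and $(H/\Lambda)^\beta=o(\tau)$,
$$\tilde v(x)-\tilde v(y)=(1-\tau)(1-\chi^*)(v(x)-v(y))+\xi^{(k)}(x)-\xi^{(k)}(y)+o(\tau)|x-y|^\beta.$$
Either $\chi^*=1$ or the terms with $\xi$ vanish. In both cases (14) follows from the first claim of Lemma 2(iv).

(c) $x\in J'$ and $y\in N_1$ lie in the same selected cell. Combining (14) and (21) gives
$$(1-\chi(x))v(x)-v(y)\le S(x,y)+o(1).$$
By Lemma 2(ii) and (12), $1-q^{(k)}(y)\le C\operatorname{dist}(y,I_1)/w_1\le\tau S(x,y)$. The term $E$ of (3) is $o(1)$, since $H\le w_1$. Therefore
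$$\tilde v(x)-\tilde v(y)\le(1-\tau)S(x,y)+o(1)+\tfrac12+\tau S(x,y)-1\le S(x,y).$$

(d) For all remaining ordered pairs, Lemma 2(iv) gives $S\ge cw_1^\beta/R$. On the other hand, $\|\tilde v\|_\infty=O(H^\beta)=o(w_1^\beta/R)$.

Thus $\tilde u$ is feasible. Next we show that little is lost by removing $\chi u$. In a selected cell, $v(x)\le v(Tx)+o(1)$ and $v(Tx)\ge-o(1)$ for $x\in J$. Hence
$$|v(x)|\le2v(Tx)-v(x)+o(1).$$
Integration by parts and (19) give
$$\Big|\int_J\bar\chi(x)v(Tx)\,dx\Big|\le C\Lambda\int_{-1}^0|U_1|\le C\eta\Lambda,\qquad\Big|\int_J\bar\chi v\Big|\le C\Lambda^{-k}\int_J|u|=o(\Lambda).$$
So $\|\bar\chi v\|_1\le C\eta$ for large $n$. By (3), both $\bar\chi u$ and $(\bar\chi-\chi)u$ satisfy the conditions of Lemma 3(ii), with $C\eta$ in place of $\eta$. By additivity,
$$Z(u)-Z((1-\chi)u)=Z(\bar\chi u)-Z((\bar\chi-\chi)u)\le C\eta^c.$$

We can now follow the criterion $Z-\mathcal D$ from $u$ to $\tilde u$. Passing to $(1-\tau)(1-\chi)u$ loses at most $C\eta^c+o(1)$, by Lemma 3(i) and the monotonicity of $\mathcal D$. This function vanishes on the support of $\xi$, and there are at least $c/(\delta\Lambda)$ selected cells. Adding $\xi$ therefore gains at least $c$. Finally, $\|q\|_p\le C\theta_1^{1/p}$, and $\|q\|_1=o(1)$ because the support of $q$ has relative measure $o(1)$. By (15), (16) and Lemma 3(i), adding $q$ loses at most $C\theta_1^{1/p}+o(1)$.

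Fix $\eta$ and $\theta_1$ so small that the net change is positive. This contradicts the maximality of $u$ and proves $(\mathrm A_1)$.

**The induction step.** Assume $(\mathrm A_j)$, with $j<m$. Among its cells, keep those satisfying (19) with $b=14K_0^p/c_j$. They form at least a fraction $c_j/2$ of all cells. Let $\eta_j$ be given by Lemma 4, with lower bound $c_j$ and upper bound $b/\theta_j$.

In a kept cell, (20) gives a point of $A_j$ where $v=o(s_j)$. By (14) and Lemma 2(i), $e_jv\ge-o(s_j)$ on $B_j$. The same holds on $I_j$ by assumption. Call a kept cell *idle* if
$$\min_{O_j}e_jv\ge-\eta_js_{j+1}/2.$$
Since $|O_j|=w_j/R$ and $s_{j+1}=Rs_j$, an idle cell has
$$\int_{-1}^1(U_j^{(k)})_-\le\eta_j/2+o(1).$$
Lemma 4 then supplies $\Pi$ and $t$ for this cell.

Let $\Theta_R$ be the convolution of $\Theta$ with $R\omega(R\,\cdot)$, so that $\Theta_R^{(k)}=R\omega(R\,\cdot)$. Put $Q=\zeta\cdot(\Pi-t\Theta_R)$, where $\zeta$ is a fixed smooth function with values in $[0,1]$, equal to 1 on $[-1,1]$. We have $\Theta_R\to\Theta$ in $L_p(-2,2)$. By (16), if $\zeta$ is supported close enough to $[-1,1]$, then in every idle cell
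$$\int_{-2}^2|U_j+Q|^p\le\int_{-2}^2|U_j|^p-\eta_j/2.\tag{22}$$

Define $q$ in each idle cell by
$$q(x)=e_js_jw_j^k\,Q\Big(\frac{x-z_j}{w_j}\Big)+2e_{j+1}s_{j+1}w_{j+1}^k\,Q_0\Big(\frac{x-z_{j+1}}{w_{j+1}}\Big),$$
and put $q=0$ elsewhere. In an idle cell,
$$q^{(k)}=0\ \text{ on }I_j\cup B_j,\qquad e_jq^{(k)}\ge-2s_{j+1}\ \text{ on }O_j,$$
$$e_jq^{(k)}=-2s_{j+1}\ \text{ on }I_{j+1}\cup O_{j+1}\cup B_{j+1}.$$
For $l=j,j+1$, the Lipschitz constant of $Rq^{(k)}$ on $N_l$ is $O(R^3s_l/w_l)=o(\sigma_l)$. Hence $V=Rq^{(k)}$ satisfies Lemma 2(iii). By convexity, $\tilde u=(1-1/R)u+q$ is feasible.

By (22) and (16), adding $q$ changes $\int_{\rm cell}|u|^p$ in an idle cell by at most
$$-\tfrac12\eta_j\theta_j\Lambda+C(b+1)^{1-1/p}\theta_{j+1}^{1/p}\Lambda.$$
Choose $\theta_{j+1}$ so small that this is at most $-\eta_j\theta_j\Lambda/4$.

Suppose that the idle cells formed at least a fraction $c_j/4$ of all cells. Then, by (15) and (16), $\mathcal D(u)-\mathcal D(\tilde u)$ would be bounded below by a positive constant. But $\|\tilde u-u\|_1=o(1)$, since $q$ has bounded $L_p$ norm and support of relative measure $o(1)$. Lemma 3(i) gives $Z(\tilde u)=Z(u)+o(1)$, which contradicts maximality.

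Thus at least a fraction $c_j/4$ of all cells are kept and not idle. In each of them, (14) and Lemma 2(i) imply
$$e_{j+1}v\ge\eta_js_{j+1}/2-s_j/R-o(1)\ge\eta_js_{j+1}/3\qquad\text{on }I_{j+1}.\tag{23}$$
So $U_{j+1}^{(k)}\ge\eta_j/3$ on $[-1,0]$. Integration by parts against $\omega(\cdot+1)$ gives $\int_{-1}^0|U_{j+1}|\ge c\eta_j$. This proves $(\mathrm A_{j+1})$.

At the last step, (23) gives $\|v\|_\infty\ge\eta_{m-1}H^\beta/3$. By (2),
$$\|u\|_\infty\ge c\|v\|_\infty^{\gamma/\beta}\ge c\,\eta_{m-1}^{\gamma/\beta}H^\gamma.$$
This is (10), and the theorem is proved. □

## REFERENCES

BIRGÉ, L. and MASSART, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

BIRMAN, M. Š. and SOLOMYAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

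DE BOOR, C. (1978). *A Practical Guide to Splines.* Springer, New York.

HAN, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49**. arXiv:1905.12823.

HARTIGAN, J. A. (1987). Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.* **82** 267–270.

KUR, G., GAO, F., GUNTUBOYINA, A. and SEN, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.* **52**. arXiv:2006.02044.

MCCANN, R. J. (1999). Exact solutions to the transportation problem on the line. *Proc. Roy. Soc. London Ser. A* **455** 1341–1380.

MÜLLER, D. W. and SAWITZKI, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86** 738–746.

NEMIROVSKII, A. S., POLYAK, B. T. and TSYBAKOV, A. B. (1985). Rate of convergence of nonparametric estimates of maximum-likelihood type. *Problems Inform. Transmission* **21** 258–272.

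POLONIK, W. (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Ann. Statist.* **23** 855–881.

SCHMIDT-HIEBER, J. and ZAMOLODTCHIKOV, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* **30**. arXiv:2204.05003.

SINGH, A., SCOTT, C. and NOWAK, R. (2009). Adaptive Hausdorff estimation of density level sets. *Ann. Statist.* **37** 2760–2782.

*Sup-norm convergence rates of nonparametric least squares estimators via local perturbations* (2026). Preprint, arXiv:2612.09358.

TSYBAKOV, A. B. (1997). On nonparametric estimation of density level sets. *Ann. Statist.* **25** 948–969.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
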